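# THE BEST CONSTANT IN DAVYDOV'S INEQUALITY FOR STRONG-MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

The smallest constant $C$ in Davydov's inequality $|\operatorname{Cov}(X,Y)|\le C\alpha^{1/r}\|X\|_p\|Y\|_q$, for real random variables and $p^{-1}+q^{-1}+r^{-1}=1$, is determined for all exponents. It is the supremum of an explicit function of one variable, and it equals $4^{1/r}$ when $p,q\ge2$. For finite $p,q,r$, the best constant for small values of the mixing coefficient $\alpha$ tends to $1$ as $\alpha\to0$.

*Key words and phrases.* Covariance inequalities, best constants, strong-mixing sequences.

**1. Introduction and main theorems.** All random variables in this note are real. For two $\sigma$-fields $\mathscr A$ and $\mathscr B$ put

$$\alpha(\mathscr A,\mathscr B)=\sup\{|P(D_1D_2)-P(D_1)P(D_2)|:\ D_1\in\mathscr A,\ D_2\in\mathscr B\}.\tag{1.1}$$

For a strictly stationary sequence $\{\xi_k\}$, let $\alpha_n$ be the value of (1.1) when $\mathscr A=\sigma(\xi_k:k\le0)$ and $\mathscr B=\sigma(\xi_k:k\ge n)$. Strong mixing means that $\alpha_n\to0$. Throughout, $p,q,r\in[1,\infty]$ satisfy $p^{-1}+q^{-1}+r^{-1}=1$, and $p',q'$ are the exponents conjugate to $p,q$. Much of the limit theory of strong-mixing sequences rests on the following result of Davydov (1970).

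THEOREM (Davydov). *There is a constant $C$ such that, if $X\in L_p$ is $\mathscr A$-measurable and $Y\in L_q$ is $\mathscr B$-measurable, then*

$$|\operatorname{Cov}(X,Y)|\le C\,\alpha(\mathscr A,\mathscr B)^{1/r}\|X\|_p\|Y\|_q.\tag{1.2}$$

Deo (1973, Lemma 1) proved (1.2) by truncation, with $C=10$, in his study of empirical processes. Hall and Heyde (1980, Corollary A.2) have $C=8$. Bradley and Bryc (1985) derived inequalities of this kind for complex variables from interpolation theorems. The smallest general constant that we know of in the literature is $2^{1+1/r}$. It comes from the inequality of Rio (1993),

$$|\operatorname{Cov}(X,Y)|\le2\int_0^{2\alpha}Q_{|X|}(u)Q_{|Y|}(u)\,du,\tag{1.3}$$

where $Q_Z(u)=\inf\{x\ge0:P(Z>x)\le u\}$. In (1.3) one may take for $\alpha$ the smaller coefficient

$$\tilde\alpha(X,Y)=\sup_{x,y}|P(X>x,Y>y)-P(X>x)P(Y>y)|;$$

see Rio (2017, Chapter 1).

The best constant is known in two extreme situations. For $p=q=\infty$ it is $4$. For $r=\infty$ the mixing coefficient disappears from (1.2), and the best constant is the norm of the operator $X\mapsto X-EX$ on $L_p[0,1]$, computed by Franchetti (1990); see also Móri (2009).

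We find the best constant for all exponents. For $0<a<1$ define

$$M_p(a)=\{a^{p'-1}+(1-a)^{p'-1}\}^{1/p'},\qquad1<p\le\infty,$$

and $M_1(a)=\max(a,1-a)$. Let

$$K(p,q)=\sup_{0<a<1}M_p(a)M_q(a).\tag{1.4}$$

THEOREM 1. *If $X\in L_p$ and $Y\in L_q$, then*

$$|\operatorname{Cov}(X,Y)|\le K(p,q)\,\tilde\alpha(X,Y)^{1/r}\|X\|_p\|Y\|_q.\tag{1.5}$$

*Hence (1.2) holds with $C=K(p,q)$. No smaller constant is possible in (1.2), even when $\mathscr A$ and $\mathscr B$ are restricted to be the past and the future, at a given distance $n$, of a stationary strong-mixing two-state Markov chain.*

*Furthermore, $K(p,q)\ge4^{1/r}$, and for $p,q>1$ equality holds if and only if*

$$\frac1{p(p-1)}+\frac1{q(q-1)}\le\frac1p+\frac1q.\tag{1.6}$$

In particular, the sharp form of Davydov's inequality for $p,q\ge2$ is

$$|\operatorname{Cov}(X,Y)|\le(4\alpha)^{1/r}\|X\|_p\|Y\|_q.\tag{1.7}$$

This improves on Rio's constant by the factor $2^{1/p+1/q}$. Deo applies (1.2) with $2<p=q<4$, where the best constant thus lies between $1$ and $2$. In general $K(p,q)<2^{1+1/r}$, unless $(p,q)$ is $(\infty,\infty)$, $(1,\infty)$ or $(\infty,1)$.

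By duality, Theorem 1 also gives the sharp form of an inequality of McLeish (1975, Lemma 2.1). If $1\le s\le p\le\infty$ and $X$ is $\mathscr A$-measurable, then

$$\|E(X\mid\mathscr B)-EX\|_s\le K(p,s')\,\alpha(\mathscr A,\mathscr B)^{1/s-1/p}\|X\|_p,$$

and the constant cannot be reduced.

Since $\alpha_n\to0$ in applications, one may also ask for the best constant when $\alpha$ is small. For finite exponents the limiting answer does not depend on them.

THEOREM 2. *Let $p,q,r$ be finite, with $p\le q$. Let $X,Y$ be as in Davydov's theorem and write $\alpha=\alpha(\mathscr A,\mathscr B)$. Then*

$$|\operatorname{Cov}(X,Y)|\le\{1+10\,\alpha^{1/(2q+1)}\}\,\alpha^{1/r}\|X\|_p\|Y\|_q.\tag{1.8}$$

*The leading constant $1$ is best possible as $\alpha\to0$.*

The proofs use three familiar devices: truncation, as in Deo's proof; Hoeffding's covariance identity, as in Rio's; and the representation of a centered law as a mixture of centered two-point laws, which Móri used for the case $r=\infty$. The difficulty for $r<\infty$ is that the mixing coefficient does not decompose along such a mixture.

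The upper bounds are proved in Section 2. Section 3 contains the examples that establish sharpness, and others that show the limits of the theorems.

**2. Proofs of the inequalities.** We need four lemmas. The first is a standard form of the two-point representation; see Pinelis (2009).

LEMMA 1. *Let $Z$ be bounded, with $EZ=0$ and $\mu=EZ^+>0$. Put $Z_0=-Z$, $Z_1=Z$ and*

$$R_i(u)=\int_0^\infty\min\{u,P(Z_i>x)\}\,dx,\qquad u>0,\quad i=0,1.$$

*There are positive nonincreasing functions $H_0,H_1$ on $(0,\mu)$ such that, for every Borel function $g\ge0$,*

$$E\{g(Z);Z\ne0\}=\int_0^\mu\left\{\frac{g(-H_0)}{H_0}+\frac{g(H_1)}{H_1}\right\}dz,\tag{2.1}$$

*and*

$$\int_0^{R_i(u)}\frac{dz}{H_i}\le u.\tag{2.2}$$

PROOF. Let $Q_i=Q_{Z_i}$ and $u_i=P(Z_i>0)$. Then $R_i(u)=\int_0^uQ_i$, and $Q_i$ is positive precisely on $(0,u_i)$. Thus $R_i$ maps $(0,u_i)$ increasingly onto $(0,\mu)$. Put $H_i=Q_i\circ R_i^{-1}$. We have

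$$E\{g(Z_i);Z_i>0\}=\int_0^{u_i}g(Q_i(u))\,du.$$

Both assertions follow from the substitution $z=R_i(u)$, under which $du=dz/H_i$. ∎

LEMMA 2. *Let $1<p<\infty$. Then $M_p(a)$ lies between $1$ and $M_p(\frac12)=2^{1-2/p}$. If $h_0,h_1>0$, $d=h_0+h_1$ and $a=h_0/d$, then for all real $x_0,x_1$,*

$$\frac{|x_0|^p}{h_0}+\frac{|x_1|^p}{h_1}\ge\frac{|x_1-x_0|^p}{d\,M_p(a)^p}.\tag{2.3}$$

PROOF. The function $a^{p'-1}+(1-a)^{p'-1}$ is symmetric about $\frac12$, equals $1$ at $a=0$, and is either convex or concave. This gives the first assertion. The second is Hölder's inequality, because

$$(h_0^{p'-1}+h_1^{p'-1})^{1/p'}=d^{1/p}M_p(a).\qquad∎$$

LEMMA 3. *Let $1<p\le2$ and $A,B>0$. Suppose that the number $G$ satisfies*

$$\theta G\le\theta^{p'}A+B\qquad\text{for all }0<\theta\le1.\tag{2.4}$$

*Put $L=(p'A)^{1/p'}(pB)^{1/p}$. Then for $0<v<1$,*

$$G\le B+v^2A+(1-v)(2v)^{2/p'-1}L.$$

PROOF. The minimum of $\theta^{p'-1}A+B/\theta$ over $\theta>0$ is attained at the point $\theta_0$ with $(p'-1)A\theta_0^{p'}=B$. Its value is $p'A\theta_0^{p'-1}=L$.

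Take $\theta=v^{2/p'}$. If $\theta_0\le1$, then (2.4) gives $G\le L$, and so

$$G=\theta G+(1-\theta)G\le B+v^2A+(1-\theta)L.$$

If $\theta_0>1$, then $L\ge p'A$, and the same bound follows from

$$G\le B+A\le B+\theta^{p'}A+p'(1-\theta)A.$$

Finally, with $x=2/p'\le1$, the mean value theorem gives $1-\theta\le xv^{x-1}(1-v)$, and $x\le2^{x-1}$. ∎

LEMMA 4. *The last assertion of Theorem 1 holds.*

PROOF. The value of $M_pM_q$ at $a=\frac12$ is $4^{1/r}$. Let $p,q>1$, put $a=e^t/(2\cosh t)$, and let $F(t)=\log\{M_p(a)M_q(a)\}$. This is an even function. Since

$$M_p(a)=\frac{\{2\cosh(t/(p-1))\}^{1/p'}}{(2\cosh t)^{1/p}},$$

we have

$$F'(t)=\frac1p\tanh\frac t{p-1}+\frac1q\tanh\frac t{q-1}-\left(\frac1p+\frac1q\right)\tanh t.$$

The function $\tanh$ is increasing and concave on $[0,\infty)$. By Jensen's inequality, (1.6) therefore implies $F'(t)\le0$ for $t\ge0$. If (1.6) fails, then $F''(0)>0$, and $F$ does not have its maximum at $0$. ∎

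PROOF OF (1.5). Write $\alpha=\tilde\alpha(X,Y)$ and $K=K(p,q)$. By symmetry assume $p\le q$. Replacing $X$ by $\max(-N,\min(X,N))$, and similarly $Y$, does not increase $\tilde\alpha$. By dominated convergence we may thus assume that both variables are bounded. Hoeffding's identity states that

$$\operatorname{Cov}(X,Y)=\iint\operatorname{Cov}(I_{[X>x]},I_{[Y>y]})\,dx\,dy,\tag{2.5}$$

so we may also assume $\alpha>0$.

It is enough to treat finite $p,q,r$, since the other cases follow by a passage to the limit in the exponents. Indeed, $K$ is continuous where $1<p,q<\infty$. For $q=\infty$ use the bound

$$K(p,q)\le\max(1,2^{1-2/p})\max(1,2^{1-2/q}),$$

whose right side is continuous in $(1/p,1/q)$ and equals $K(p,\infty)$ when $q=\infty$.

We shall prove that

$$\operatorname{Cov}(X,Y)\le\lambda\alpha+\frac{E|X|^p}p+\frac{E|Y|^q}q,\qquad\lambda=\frac{K^r}r.\tag{2.6}$$

This suffices. Multiplying $X$ and $Y$ by nonzero constants does not change $\alpha$, so we can arrange that the covariance is nonnegative and $E|X|^p=E|Y|^q=K^r\alpha$. Then (2.6) is (1.5).

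*Case 1: $p\ge2$.* Here $K=4^{1/r}$ and $\lambda=4/r$. Define $c_1,c_2>0$ by

$$c_1c_2=\frac1r,\qquad c_2-c_1=\frac1p-\frac1q,$$

and put $b_i=1-c_i$. Then

$$b_1(1+c_2)=\frac2p,\qquad b_2(1+c_1)=\frac2q,\tag{2.7}$$

so $b_1,b_2>0$.

We truncate about a point chosen so that the remainder is centered. For real $u$ let

$$\bar X=\max\{-c_1,\min(X-u,c_1)\},\qquad\hat X=X-u-\bar X.$$

As a function of $u$, $E\hat X$ is continuous and takes both signs. Fix $u$ with $E\hat X=0$. Define $\bar Y$ and $\hat Y$ in the same way, with $c_2$ in place of $c_1$ and with $E\hat Y=0$. By (2.5), $\operatorname{Cov}(\bar X,\bar Y)\le4c_1c_2\alpha=\lambda\alpha$. Hence

$$\begin{aligned}\operatorname{Cov}(X,Y)&=\operatorname{Cov}(\bar X,\bar Y)+E(\hat X\bar Y)+E(\bar X\hat Y)+E(\hat X\hat Y)\\&\le\lambda\alpha+Ef_1(|\hat X|)+Ef_2(|\hat Y|),\end{aligned}\tag{2.8}$$

where

$$f_1(h)=c_2h+\frac{b_2}{2b_1}h^2,\qquad f_2(h)=c_1h+\frac{b_1}{2b_2}h^2.$$

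Consider $\Delta(h)=p^{-1}(c_1+h)^p-f_1(h)$ for $h\ge0$. By (2.7), $\Delta(b_1)=0$, and $\Delta'(b_1)=1-c_2-b_2=0$. Therefore

$$\Delta(h)=(h-b_1)^2\int_0^1(1-t)\,\Delta''(b_1+t(h-b_1))\,dt.$$

The integral is nondecreasing in $h$, because $p\ge2$. It is positive at $h=0$, because $\Delta(0)>0$. Thus $\Delta\ge0$.

We claim that

$$Ef_1(|\hat X|)\le p^{-1}E|X|^p.\tag{2.9}$$

This is clear if $\hat X=0$ a.s. Otherwise apply Lemma 1 to $Z=\hat X$, and put $d=H_0+H_1$. Then

$$\begin{aligned}Ef_1(|\hat X|)&=\int_0^\mu\left(2c_2+\frac{b_2}{2b_1}d\right)dz=\int_0^\mu\frac4d\,f_1\!\left(\frac d2\right)dz\\&\le\frac1p\int_0^\mu\frac{(2c_1+d)^p}{2^{p-2}d}\,dz.\end{aligned}$$

On the other hand, (2.1) and Lemma 2 give

$$E|X|^p\ge\int_0^\mu\left\{\frac{|u-c_1-H_0|^p}{H_0}+\frac{|u+c_1+H_1|^p}{H_1}\right\}dz\ge\int_0^\mu\frac{(2c_1+d)^p}{2^{p-2}d}\,dz.$$

This proves (2.9). In the same way $Ef_2(|\hat Y|)\le q^{-1}E|Y|^q$, and (2.6) follows from (2.8).

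*Case 2: $p<2$.* Put $s=q'$, so that $s^{-1}=p^{-1}+r^{-1}$. Apply Lemma 1 to $Z=X-EX$, which is not a.s. zero since $\alpha>0$. On $(0,\mu)$ define $d=H_0+H_1$, $a=H_0/d$ and

$$G=\frac{H_0^{s-1}+H_1^{s-1}}s,\qquad A=\frac\lambda d,\qquad B=\frac{d^{p-1}}{pM_p(a)^p}.$$

By (2.1) and (2.3),

$$\int_0^\mu B\,dz\le p^{-1}E|X|^p.\tag{2.10}$$

*Step 1. Elimination of $Y$.* Let $\kappa(t)=E\{Z;Y>t\}$ and $z^*=\sup_t\kappa(t)$. Then $0\le z^*\le\mu$. We show that

$$\operatorname{Cov}(X,Y)\le\int_0^{z^*}G\,dz+q^{-1}E|Y|^q.\tag{2.11}$$

If $z^*=0$, the covariance, which equals $\int\kappa(t)\,dt$, is nonpositive. Otherwise put $h_i=H_i(z^*)^{s-1}/s$, with the convention $H_i(\mu)=0$. We have

$$\operatorname{Cov}(X,Y)=\int_{-h_0}^{h_1}\kappa(t)\,dt+E\{Z(Y-h_1)^+-Z(-Y-h_0)^+\}.$$

The integral is at most $(h_0+h_1)z^*$. By Young's inequality, on the event $[Z_i>0]$ the expression in braces is at most

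$$(s^{-1}Z_i^s-h_iZ_i)^++q^{-1}|Y|^q,$$

and it vanishes on $[Z=0]$. By (2.1) and the monotonicity of $H_i$,

$$E\{(s^{-1}Z_i^s-h_iZ_i)^+;Z_i>0\}=\int_0^{z^*}(s^{-1}H_i^{s-1}-h_i)\,dz.$$

Adding these bounds gives (2.11).

It now suffices to prove, for each $t$ with $\kappa(t)>0$, that

$$\int_0^{\kappa(t)}G\,dz\le\lambda\alpha+\int_0^\mu B\,dz.\tag{2.12}$$

*Step 2. Use of the mixing coefficient.* Fix such a $t$. Let $v_0=P(Y>t)$ and $v_1=1-v_0$; both are positive. For every $x$,

$$\operatorname{Cov}(I_{[Z>x]},I_{[Y>t]})\le\min\{\alpha,\ v_1P(Z>x),\ v_0P(Z\le x)\}.$$

Integrate this separately over $x>0$ and $x<0$. With $z_i=R_i(\alpha/v_i)\le\mu$ we obtain

$$\kappa(t)\le w,\qquad\text{where }w=v_0z_0+v_1z_1.$$

By (2.2),

$$v_0^2\int_0^{z_0}\frac{dz}{H_0}+v_1^2\int_0^{z_1}\frac{dz}{H_1}\le\alpha.\tag{2.13}$$

These relations, and the functions $G,A,B$, are symmetric in the indices $0$ and $1$. We may therefore assume $z_0\le z_1$. Writing $v=v_1$, we have

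$$w-z_0=v(z_1-z_0),\qquad z_1-w=(1-v)(z_1-z_0).\tag{2.14}$$

*Step 3. Pointwise estimates.* By the definition of $K$,

$$sG=d^{s-1}M_q(a)^s\le d^{s-1}K^sM_p(a)^{-s}=(rA)^{s/r}(pB)^{s/p}.$$

Since $s/r+s/p=1$, the inequality between weighted arithmetic and geometric means gives $\theta G\le\theta^{r/s}A+B$ for $\theta>0$. Also $r\ge p'$, so $r/s=1+r/p\ge p'$. Hence (2.4) holds at every point of $(0,\mu)$.

We use a different estimate on each of the intervals $(0,z_0)$, $(z_0,w)$ and $(w,z_1)$. On the first, take $\theta=1$ in (2.4). The Cauchy–Schwarz inequality gives $d^{-1}\le v_0^2/H_0+v_1^2/H_1$, so

$$G\le B+\frac{\lambda v^2}{H_1}+\frac{\lambda v_0^2}{H_0}.\tag{2.15}$$

On the second, use Lemma 3. Put $\Lambda=(p'\lambda)^{1/p'}$. The number $L$ of that lemma equals $\Lambda/M_p(a)$, and Lemma 2 gives $M_p(a)\ge2^{1-2/p}=2^{2/p'-1}$. Thus

$$G\le B+\frac{\lambda v^2}{H_1}+(1-v)v^{2/p'-1}\Lambda.\tag{2.16}$$

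On the third, use the bound $M_p(a)\le1$ and the inequality between the means:

$$B+\frac{\lambda v^2}{H_1}\ge\frac{d^{p-1}}p+\frac{\lambda v^2}d\ge(d^{p-1})^{1/p}\left(\frac{p'\lambda v^2}d\right)^{1/p'}=v^{2/p'}\Lambda.\tag{2.17}$$

Integrate (2.15), (2.16) and (2.17) over their respective intervals, combine the results, and apply (2.13). This gives

$$\int_0^wG\,dz\le\int_0^{z_1}B\,dz+\lambda\alpha+\Lambda\left\{(1-v)v^{2/p'-1}(w-z_0)-v^{2/p'}(z_1-w)\right\}.$$

By (2.14), the expression in braces is zero. This proves (2.12). Taking the supremum over $t$ and using (2.10) and (2.11), we obtain (2.6). ∎

PROOF OF (1.8). Now $\alpha=\alpha(\mathscr A,\mathscr B)$. We may assume $\alpha>0$ and $\|X\|_p=\|Y\|_q=1$. Put $\varepsilon=\alpha^{1/(2q+1)}\le1$ and $\eta=\varepsilon^{q+1}$. Then

$$\eta^2=\varepsilon\alpha,\qquad(\alpha/\eta)^{1/p}\le(\alpha/\eta)^{1/q}=\varepsilon.$$

The events $D_1=[|X|>\eta^{-1/p}]$ and $D_2=[|Y|>\eta^{-1/q}]$ have probability at most $\eta$. Hence $P(D_1D_2)\le\alpha+\eta^2=(1+\varepsilon)\alpha$.

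Write $X_2=XI_{D_1}$, $X_1=X-X_2$, $Y_2=YI_{D_2}$ and $Y_1=Y-Y_2$. Apply (1.5) with the exponents $(\infty,q)$ and $(p,\infty)$. Since $K\le4$, we get

$$|\operatorname{Cov}(X_1,Y)|\le4\alpha^{1-1/q}\eta^{-1/p}\le4\varepsilon\alpha^{1/r},$$

$$|\operatorname{Cov}(X_2,Y_1)|\le4\alpha^{1-1/p}\eta^{-1/q}=4\varepsilon\alpha^{1/r}.$$

By Hölder's inequality and the bound $\eta\le\varepsilon$,

$$E|X_2Y_2|\le P(D_1D_2)^{1/r}\le(1+\varepsilon)\alpha^{1/r},$$

$$E|X_2|\,E|Y_2|\le\eta^{1+1/r}=(\varepsilon\alpha)^{1/r}\eta^{1-1/r}\le\varepsilon\alpha^{1/r}.$$

The sum of the four bounds is $(1+10\varepsilon)\alpha^{1/r}$. ∎

**3. Examples.** By the *ratio* of a pair $X,Y$ we mean $|\operatorname{Cov}(X,Y)|/(\alpha^{1/r}\|X\|_p\|Y\|_q)$. Unless otherwise stated, $\alpha=\alpha(\sigma(X),\sigma(Y))$.

We first complete the proof of Theorem 1. Let $D$ be an event of probability $a\in(0,\frac12]$. For $p>1$, let $X$ equal $(1-a)^{p'-1}$ on $D$ and $-a^{p'-1}$ off $D$. For $p=1$, let $X=I_D$. The difference $d_X$ between the two values of $X$ satisfies

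$$d_X=M_p(a)\{a(1-a)\}^{-1/p}\|X\|_p.$$

Define $Y$ from the same event, with $q$ in place of $p$. Then $\alpha=a(1-a)$ and $\operatorname{Cov}(X,Y)=a(1-a)d_Xd_Y$. The ratio is therefore exactly $M_p(a)M_q(a)$.

Next let $\{\xi_k\}$ be the stationary Markov chain on $\{0,1\}$ with $P(\xi_0=1)=a$ which, at each step, keeps its value with probability $\rho<1$ and otherwise draws a new one from the stationary law. By the Markov property,

$$\alpha_n=\alpha(\sigma(\xi_0),\sigma(\xi_n))=a(1-a)\rho^n.$$

Define $X$ as above from the event $[\xi_0=1]$, and $Y$ from $[\xi_n=1]$. Their ratio is $\rho^{n(1-1/r)}M_p(a)M_q(a)$. Letting $\rho\to1$ and taking the supremum over $a$ shows that any constant in (1.2) is at least $K(p,q)$. Theorem 1 is proved.

Under (1.6) the constant is thus attained by taking $X=Y$ to be a symmetric sign. Outside that region an asymmetric pair does better. For instance, with $p=\frac32$ and $q=r=6$, the symmetric sign gives $4^{1/6}\approx1.26$, whereas $a=0.08$ gives about $1.39$.

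For Theorem 2 take $X=Y=I_D$. Then $\alpha=a(1-a)$ and the ratio is $(1-a)^{1-1/r}$, which tends to $1$ as $a\to0$. This completes the proof of Theorem 2. We do not claim that the exponent $1/(2q+1)$ is optimal.

Unlike Theorem 1, Theorem 2 needs the full coefficient (1.1). Let $X=Y$ take the values $1$ and $-1$ with probability $a$ each, and $0$ otherwise. Then $\tilde\alpha=a(1-a)$, and the ratio computed with $\tilde\alpha$ tends to $2^{1/r}$ as $a\to0$.

The finiteness of $q$ is needed as well. The constant

$$K(p,\infty)=\max(2,4^{1/r})$$

remains best possible for arbitrarily small $\alpha$. The pair $X=I_D$, $Y=2I_D-1$ has ratio tending to $2$ as $a\to0$. If instead $Y$ is a symmetric sign independent of $D$ and $X=YI_D$, then $\alpha=a/4$ and the ratio is $4^{1/r}$.

Finally, one might hope to obtain (1.7) by sharpening (1.3) to

$$|\operatorname{Cov}(X,Y)|\le c\int_0^{4\alpha/c}Q_{|X|}(u)Q_{|Y|}(u)\,du\tag{3.1}$$

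with $c=1$, and then using Hölder's inequality. But (3.1) is false for every $0<c<2$. For $X=Y=I_D-c/4$ and $a\to0$, its left side is asymptotic to $a$, while its right side is asymptotic to $c(1-c/4)a$, and $c(1-c/4)<1$. Thus Rio's inequality is optimal within the family (3.1), although the constant it yields in (1.2) is in general not.

## REFERENCES

[1] Bradley, R. C. and Bryc, W. (1985). Multilinear forms and measures of dependence between random variables. *J. Multivariate Anal.* **16** 335–367.

[2] Davydov, Yu. A. (1970). The invariance principle for stationary processes. *Theor. Probability Appl.* **15** 487–498.

[3] Deo, C. M. (1973). A note on empirical processes of strong-mixing sequences. *Ann. Probability* **1** 870–875.

[4] Franchetti, C. (1990). The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Boll. Un. Mat. Ital. B* (7) **4** 803–821.

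[5] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

[6] McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probability* **3** 829–839.

[7] Móri, T. F. (2009). Sharp inequalities between centered moments. *J. Inequal. Pure Appl. Math.* **10**, Article 99.

[8] Pinelis, I. (2009). Optimal two-value zero-mean disintegration of zero-mean random variables. *Electron. J. Probab.* **14** 663–727.

[9] Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **29** 587–597.

[10] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.
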